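# A SHORT PROOF OF THE SCHWEITZER–FEDERGRUEN THEOREM ON UNDISCOUNTED VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Markov decision problem with finitely many states and alternatives, and arbitrary chain structure, Schweitzer and Federgruen found the exact asymptotic period of the maximal $n$-epoch reward minus $n$ times the maximal gain. We give a short, self-contained proof of their theorem, covering both necessity and sufficiency. The proof measures the iterates from a solution of the optimality inequalities for which as few inequalities as possible are tight. It needs neither multi-step policies nor a description of the solutions of the optimality equation.

## 1. Introduction.

Undiscounted value iteration is the recursion

$$v(n+1)=Qv(n),\qquad (Qx)_i=\max_{k\in K(i)}\{q_i^k+P_i^kx\},\qquad i\in\Omega=\{1,\dots,N\}.\tag{1.1}$$

Here $K(i)$ is a finite nonempty set of alternatives. Alternative $k$ earns $q_i^k$ and draws the next state from the probability row vector $P_i^k=(P_{ij}^k)_j$. The vector $v(0)\in\mathbb R^N$ of final rewards is arbitrary. Let $g^*$ be the maximal gain vector.

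The study of (1.1) goes back to Bellman [2] and Howard [7]. Brown [4] proved that $v(n)-ng^*$ stays bounded, but periodicity may keep it from converging. Its behavior along arithmetic progressions was studied by Lanery [9] and settled by Schweitzer and Federgruen [12, Theorem 5.4], who also point out a gap in [9]. They attach an integer $d^*$ to the maximal gain policies and prove, for $J\ge1$, that

$$\lim_{n\to\infty}\,[v(nJ+r)-(nJ+r)g^*]\ \text{ exists for every } v(0)\quad\Longleftrightarrow\quad d^*\text{ divides }J.\tag{1.2}$$

They also give a statewise version, and characterize the case $d^*=1$ by the existence of a suitable aperiodic randomized policy. We prove all three statements, with no added assumptions (Theorem 4.3).

The proof in [12] analyzes the chain structure of an auxiliary $J$-step decision problem. It also draws on two companion papers, for the structure of the maximal gain policies, the parametrization of the solutions of the optimality equation, and the eventual reduction of $Q$ to a smaller operator. Akian and Gaubert [1] gave a different proof of convergence, which allows infinite action sets but assumes that the optimality equation is solvable with a state-independent gain. It uses the critical graphs of the powers of $Q$ and a theorem of Nussbaum and Sine on nonexpansive maps.

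None of this is needed here. We replace the optimality equation by the corresponding inequalities, and take a solution with the fewest tight ones. This one choice does three things:

(a) The tight alternatives form a graph whose components and periods are exactly those in the theorem.

(b) Outside this graph every alternative incurs a positive loss, so one inequality extends convergence to the remaining states.

(c) A small perturbation on the graph travels around it unchanged, which gives necessity.

Several ingredients are borrowed. The two-stage plan for sufficiency and the fully randomized policy of §3 come from [12]. The first stage, Theorem 4.1(a), is Lanery's result, and our proof condenses that of [12, Theorem 5.1(b)]. Our choice of solution is an instance of strict complementarity in linear programming [6], and linear programming was applied to the optimality equation by Romanovsky [11]. The deterministic counterparts of this choice are strict visualization in max algebra [13] and the strict subsolutions of weak KAM theory [5], [14]. The multiplier in Theorem 4.1(b) adapts a comparison device for eikonal equations (cf. Ishii [8]). Our contribution is to use these ideas to shorten the proof of (1.2).

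In §2 we fix notation and recall the classical optimality inequalities. In §3 we study the tight alternatives, and in §4 we prove the theorem.

## 2. Notation and preliminaries.

A (stationary, randomized) policy $f$ chooses $k$ in state $i$ with probability $f_{ik}$. It is *pure* if every $f_{ik}$ is 0 or 1. Write $q(f)$ and $P(f)$ for its reward vector and transition matrix, $\Pi(f)$ for the Cesàro limit of the powers of $P(f)$, and $R(f)$ for its set of recurrent states. A *subchain* is a closed irreducible set of states, and $f$ is *aperiodic* if all its subchains have period 1.

We use the following facts about finite Markov chains [10, Appendix A]. One has $P\Pi=\Pi P=\Pi^2=\Pi$. The entry $\Pi_{jj}$ is positive if $j$ is recurrent, and column $j$ of $\Pi$ vanishes otherwise. If $P$ is irreducible with period $d$, its states split into $d$ cyclically moving subsets, and $P^{nd}$ converges to a matrix with positive diagonal.

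The gain of $f$ is $g(f)=\Pi(f)q(f)$, and $g_i^*=\sup_f g(f)_i$. A policy is *maximal gain* if $g(f)=g^*$. Following [12], we define:

- $R^*$, the union of the sets $R(f)$ over all maximal gain policies;
- $R^{*1},\dots,R^{*n^*}$, the subchains of a maximal gain policy that has $R(f)=R^*$ and, subject to this, as few subchains as possible;
- $d(\alpha)$, the least period of a subchain of a maximal gain policy that lies in $R^{*\alpha}$;
- $d_i$, for $i\in R^*$, the least period of a subchain of a maximal gain policy that contains $i$;
- $d^*=\operatorname{lcm}\{d(1),\dots,d(n^*)\}$.

Theorem 3.2 will show that these are well defined.

The only result on decision problems that we need is the classical one below (cf. [3], [7], [10, Chapter 9]). Note 1 supplies a proof.

**LEMMA 2.1.** *There are a vector $w$ and a pure policy $f^0$ such that*

$$P_i^kg^*\le g_i^*,\qquad q_i^k+P_i^kw\le w_i+g_i^*\qquad(i\in\Omega,\ k\in K(i)),\tag{2.1}$$

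*with equality in both whenever $f^0$ chooses $k$ in state $i$.*

Multiplying the equalities by $\Pi(f^0)$ shows that $f^0$ is maximal gain. Also, $Q(w+ng^*)=w+(n+1)g^*$ for all $n\ge0$. Since $Q$ is nonexpansive in the maximum norm,

$$\|v(n)-ng^*-w\|\le\|v(0)-w\|.\tag{2.2}$$

## 3. The tight alternatives and the maximal gain policies.

Call a vector $h$ *feasible* if all its slacks

$$c_i^k=h_i+g_i^*-q_i^k-P_i^kh$$

are nonnegative. By (2.1), $w$ is feasible. Call the pair $(i,k)$, or the alternative $k$ in state $i$, *tight* if $c_i^k=0$.

**From now on, $h$ is a feasible vector with the fewest tight pairs.** Choose $\eta>0$ such that $c_i^k\ge\eta$ for every pair that is not tight. Let $R$ be the set of states having a tight alternative. Let $G$ be the directed graph on $\Omega$ with an arc $i\to j$ whenever $P_{ij}^k>0$ for some tight pair $(i,k)$.

**LEMMA 3.1.** (a) *$P_i^kg^*=g_i^*$ for every tight pair.*

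(b) *Every arc of $G$ lies on a cycle.*

PROOF. Suppose that a vector $u$ satisfies $P_i^ku\le u_i$ for all tight pairs. Replacing $h$ by $h+\varepsilon u$ adds $\varepsilon(u_i-P_i^ku)$ to $c_i^k$. For small $\varepsilon>0$, this preserves feasibility and creates no new tight pair. By the choice of $h$, it cannot remove one either. Hence $P_i^ku=u_i$ for all tight pairs.

(a) Take $u=g^*$, using (2.1).

(b) Fix a state $i$, and let $u$ be the indicator of the set $A$ of states from which $i$ can be reached in $G$, including $i$ itself. No arc enters $A$ from outside, so $P_l^ku\le u_l$ for all tight pairs $(l,k)$. Therefore $P_i^ku=1$ whenever $(i,k)$ is tight. That is, $j\in A$ for every arc $i\to j$. ∎

By part (b), $R$ is a disjoint union of strongly connected components $C^\alpha$ of $G$, and no arc leaves any of them. Let $\delta(\alpha)$ be the greatest common divisor of the cycle lengths in $C^\alpha$. Let $f^*$ be the policy that randomizes uniformly over the tight alternatives on $R$ and follows $f^0$ elsewhere.

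**THEOREM 3.2.** (a) *Each subchain of a maximal gain policy lies in some $C^\alpha$, and its period is a multiple of $\delta(\alpha)$.*

(b) *If $f$ uses only tight alternatives on $R$ and follows $f^0$ elsewhere, then $f$ is maximal gain and $R(f)\subseteq R$.*

(c) *The policy $f^*$ is maximal gain, and its subchains are the $C^\alpha$, with periods $\delta(\alpha)$. Consequently $R^*=R$, and after renumbering, $R^{*\alpha}=C^\alpha$ and $d(\alpha)=d_i=\delta(\alpha)$ for all $i\in C^\alpha$.*

(d) *Each state of $R^*$ is recurrent for some pure maximal gain policy.*

PROOF. For any policy $f$, put $c(f)_i=\sum_kf_{ik}c_i^k\ge0$. Then $c(f)=h+g^*-q(f)-P(f)h$, so

$$\Pi(f)c(f)=\Pi(f)g^*-g(f).\tag{3.1}$$

(a) If $g(f)=g^*$, the right side of (3.1) is zero, because $\Pi(f)^2=\Pi(f)$. Thus $c(f)$ vanishes on $R(f)$, and $f$ uses only tight alternatives there. Every transition within a subchain of $f$ is therefore an arc of $G$, which gives both assertions.

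(b) The set $R$ is closed under $P(f)$, so a subchain of $f$ either lies in $R$ or is disjoint from it. In the second case it would be a subchain of $f^0$, contrary to (a). Hence $R(f)\subseteq R$ and $\Pi(f)c(f)=0$. Moreover, $P(f)g^*=g^*$ by Lemmas 2.1 and 3.1(a), so $\Pi(f)g^*=g^*$. Now (3.1) gives $g(f)=g^*$.

(c) On $R$, the transition graph of $f^*$ is $G$. Together with (b), this proves the first sentence, and then (a) gives $R^*=R$. By (a), the subchains of any maximal gain policy with $R(f)=R^*$ refine the partition $\{C^\alpha\}$. Their number is thus least exactly when they are the $C^\alpha$. Finally, $d(\alpha)$ and $d_i$ are at least $\delta(\alpha)$ by (a), and $f^*$ attains this value.

(d) Let $i\in C^\alpha$. In every other state $j\in C^\alpha$, choose a tight alternative that gives positive probability to the first arc of a shortest path from $j$ to $i$ in $G$. Complete these choices to a pure policy as in (b). Under it, $C^\alpha$ is closed and all its states lead to $i$, so $i$ is recurrent. ∎

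REMARK 1. Unless $R^*=\Omega$, the vector $h$ does not solve the optimality equation, since every slack outside $R^*$ is positive. This strictness is what the next section exploits.

## 4. The limiting behavior of $v(n)$.

Put $e(n)=v(n)-ng^*-h$. This sequence is bounded by (2.2), and (1.1) becomes

$$e(n+1)_i=\max_{k\in K(i)}\{P_i^ke(n)-c_i^k(n)\},\qquad c_i^k(n)=c_i^k+n(g_i^*-P_i^kg^*).\tag{4.1}$$

By (2.1) and Lemma 3.1(a),

$$\begin{aligned}&c_i^k(n)=0\ \text{ for all } n&&\text{if }(i,k)\text{ is tight},\\ &\eta\le c_i^k(0)\le c_i^k(1)\le\cdots&&\text{otherwise}.\end{aligned}\tag{4.2}$$

Sequences indexed by $nJ+r$ are considered only for $nJ+r\ge0$.

**THEOREM 4.1.** *Fix $v(0)$ and an integer $r$.*

(a) *$\lim_n e(nd(\alpha)+r)_i$ exists for every $\alpha$ and every $i\in R^{*\alpha}$.*

(b) *$\lim_n e(nd^*+r)_i$ exists for every $i\in\Omega$.*

PROOF. (a) Restrict all vectors to $R^{*\alpha}$. Let $P$ be the restriction of $P(f^*)$, let $d=d(\alpha)$, and put $M=\lim_mP^{md}$. Then $M\ge0$, $M^2=M$, and $M$ has positive diagonal. By (4.1) and (4.2), $e(n+1)\ge Pe(n)$, so

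$$e((n+m)d+r)\ge P^{md}e(nd+r).$$

Let $x$ and $y$ be limit points of $\{e(nd+r)\}$. Letting first $m$ and then $n$ tend to infinity along suitable subsequences gives $x\ge My$. The case $x=y$ shows that $y-My\ge0$. As $M(y-My)=0$ and the diagonal of $M$ is positive, $y=My$. Hence $x\ge y$, and by symmetry $x=y$.

(b) Let $B=\sup_n\|e(n)\|$. In what follows, $\limsup$ is taken as $n\to\infty$ over pairs $m\ge n$ with $m\equiv n\pmod{d^*}$. Fix $\lambda>1$ and set

$$\Delta(m,n)=\max_{i\in\Omega}\,[\lambda e(m)_i-e(n)_i],\qquad\mu=\limsup\Delta(m,n).$$

The number $\mu$ is finite. If $i\in R^*$, then $e(m+1)_i-e(n+1)_i\to0$ by (a), so

$$\limsup\,[\lambda e(m+1)_i-e(n+1)_i]\le(\lambda-1)B.$$

If $i\notin R^*$, let $k$ attain the maximum that defines $e(m+1)_i$ in (4.1). No alternative in state $i$ is tight, so (4.1) and (4.2) give

$$\begin{aligned}\lambda e(m+1)_i-e(n+1)_i&\le P_i^k[\lambda e(m)-e(n)]-\lambda c_i^k(m)+c_i^k(n)\\&\le\Delta(m,n)-(\lambda-1)\eta.\end{aligned}$$

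The two cases together yield

$$\mu\le\max\{(\lambda-1)B,\ \mu-(\lambda-1)\eta\},$$

and therefore $\mu\le(\lambda-1)B$. Since $e(m)_i-e(n)_i\le\Delta(m,n)+(\lambda-1)B$, letting $\lambda\downarrow1$ shows that

$$\limsup\,[e(m)_i-e(n)_i]\le0\qquad(i\in\Omega).$$

Within a fixed residue class modulo $d^*$, let $n$ run through a subsequence realizing the lower limit of $e(\cdot)_i$, and $m\ge n$ through one realizing the upper limit. The last inequality shows that these limits coincide. ∎

The next lemma shows that the periods cannot be reduced.

**LEMMA 4.2.** *Fix $i\in R^{*\alpha}$ and an integer $r$. There is a $v(0)$ for which $e(n)_i=\eta$ when $n\equiv r\pmod{d(\alpha)}$, and $e(n)_i=0$ for all other $n$.*

PROOF. Index the cyclically moving subsets $D_t$ of $R^{*\alpha}$ under $f^*$ by the integers modulo $d(\alpha)$, so that arcs of $G$ lead from $D_t$ to $D_{t+1}$ and $i\in D_{-r}$. Take $v(0)=h+\eta\mathbf 1_{D_0}$. By (4.1) and (4.2), $e(n)_j\le\eta$ for all $n$ and all $j\in\Omega$.

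We claim that $e(n)=\eta\mathbf 1_{D_{-n}}$ on $R^{*\alpha}$. This holds for $n=0$. Assume it for $n$, and consider (4.1) in a state of $D_t$. Each tight alternative yields the common value of $e(n)$ on $D_{t+1}$, which is $0$ or $\eta$. Any other alternative yields at most $\eta-\eta=0$. So the value of $e(n+1)$ on $D_t$ is that of $e(n)$ on $D_{t+1}$. This proves the claim, and with it the lemma. ∎

We can now assemble the main result, which is Theorem 5.4 and Remark 4 of [12].

**THEOREM 4.3 (Schweitzer and Federgruen).** *Consider (1.1) with finite state and action sets. Let $J\ge1$ and $r$ be integers.*

(a) *Let $i\in R^{*\alpha}$. The sequence $v(nJ+r)_i-(nJ+r)g_i^*$ converges for every $v(0)\in\mathbb R^N$ if and only if $d(\alpha)=d_i$ divides $J$.*

(b) *The sequence $v(nJ+r)-(nJ+r)g^*$ converges for every $v(0)\in\mathbb R^N$ if and only if $d^*$ divides $J$.*

(c) *Convergence of $v(n)-ng^*$ for every $v(0)$ is equivalent to each of the following:*

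- (I) *$d^*=1$.*
- (II) *Some randomized maximal gain policy is aperiodic and has $R^*$ as its set of recurrent states.*
- (III) *Every state of $R^*$ belongs to an aperiodic subchain of some randomized maximal gain policy.*
- (IV) *Every $R^{*\alpha}$ contains an aperiodic subchain of some randomized maximal gain policy.*

PROOF. In (a) and (b), sufficiency follows from Theorem 4.1 by passing to a subsequence.

For necessity in (a), suppose that $d(\alpha)$ does not divide $J$, and take $v(0)$ from Lemma 4.2. Then $e(nJ+r)_i$ equals $\eta$ for $n\equiv0$ and equals $0$ for $n\equiv1\pmod{d(\alpha)}$, so it has no limit. Applying this to each $\alpha$ gives necessity in (b).

In (c), the equivalence with (I) is the case $J=1$ of (b). By Theorem 3.2(c), the policy $f^*$ shows that (I) implies (II). Clearly (II) implies (III). By Theorem 3.2(a), (III) implies (IV), and (IV) implies (I) by the definition of $d(\alpha)$. ∎

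REMARK 2. By Theorem 3.2(d), $R^*$ may equally be defined through the pure maximal gain policies, as it is in the introduction of [12].

**Note 1.** We prove Lemma 2.1 by Blackwell's vanishing discount argument [3]. For $0<\beta<1$, let $u_\beta$ be the fixed point of the contraction $x\mapsto Q(\beta x)$. There are finitely many pure policies, so one of them, $f^0$, attains the maxima in $u_\beta=Q(\beta u_\beta)$ along a sequence $\beta\uparrow1$. Write $P,\Pi,q,g$ for $P(f^0),\Pi(f^0),q(f^0),g(f^0)$.

We use two more standard facts about Markov chains [10, Appendix A]: the matrix $I-P+\Pi$ is invertible, and $(1-\beta)(I-\beta P)^{-1}\to\Pi$. The vector $y=(I-P+\Pi)^{-1}(q-g)$ satisfies $\Pi y=0$ and $(I-P)y=q-g$. Along the chosen sequence,

$$u_\beta=(I-\beta P)^{-1}q=\frac{g}{1-\beta}+y-(1-\beta)(I-\beta P)^{-1}Py=\frac{g}{1-\beta}+y+o(1).$$

Substituting this into $(u_\beta)_i\ge q_i^k+\beta P_i^ku_\beta$ gives

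$$\frac{g_i-P_i^kg}{1-\beta}+y_i+P_i^kg-q_i^k-P_i^ky+o(1)\ge0.$$

Thus $P_i^kg\le g_i$, and when equality holds, $q_i^k+P_i^ky\le y_i+g_i$. For large $s$, the vector $w=y+sg$ therefore satisfies (2.1) with $g$ in place of $g^*$. Equality holds for $f^0$, because $Pg=g$ and $q+Py=y+g$.

For any policy $f$, these inequalities give $P(f)g\le g$ and $q(f)+P(f)w\le w+g$. Hence $g(f)\le\Pi(f)g\le g$, so $g=g^*$. ∎
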